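# On the Limits of Condition Number Bounds in Nonconic Convex Optimization

Claude

*Autonomous unpublished manuscript*

This paper determines how much the condition number $C(d)$ of Freund and Ordóñez says about optimal solutions of

$$(GP_d)\qquad z_*(d):=\min\{c^tx \mid Ax-b\in C_Y,\ x\in P\}.$$

For every unbounded closed convex ground-set $P$ containing the origin, we define a function $N=N(\kappa)$ that measures how slowly $P$ approaches its recession cone. Over all cones $C_Y$ and all data with $\|d\|=1$ and $C(d)<\kappa$, the suprema of $|z_*(d)|$, of the norm of optimal multipliers, and of the rate of change of $z_*$ are exactly

$$N,\qquad \kappa N,\qquad N+\kappa N+\kappa N^2.$$

We deduce which ground-sets retain the orders of growth known for conic problems. We also show that, on every well-posed instance, homogenization is the best conditioned normalized conic reformulation up to a factor of 5. Its worst-case condition number lies between $N$ and $5N$. Finally, we find the largest possible growth of $N$ for standard classes of ground-sets, up to constants depending on the set. It is $\kappa^2$ for convex polynomial inequalities of any degree, $\kappa^{2^{p-1}}$ for semidefinite representations of order $p$, and a tower of $\ell$ exponentials for representations with $\ell$ exponential cones.

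*Key words:* condition number; convex optimization; ground-set model; recession cone; sensitivity analysis; lower bounds

*MSC subject classification:* Primary: 90C25, 90C31; secondary: 90C22, 52A20

## 1. Introduction.

The ground-set model of Freund and Ordóñez [5] is the problem

$$(GP_d)\qquad \begin{aligned} z_*(d):=\min\quad & c^tx\\ \text{s.t.}\quad & Ax-b\in C_Y,\\ & x\in P,\end{aligned}\tag{1}$$

where $C_Y$ is a closed convex cone and the *ground-set* $P$ is closed and convex. The data $d=(A,b,c)$ may be perturbed, while $P$ stays fixed. Let $\rho_P(d)$ and $\rho_D(d)$ be the distances from $d$ to the data for which (1), respectively its Lagrangian dual, is infeasible. The condition number is

$$C(d):=\frac{\|d\|}{\rho(d)},\qquad \rho(d):=\min\{\rho_P(d),\rho_D(d)\}.$$

When $P$ is a cone, this is the condition number of Renegar [15, 16]; see also Freund and Vera [6]. In that case, for $\|d\|=1$, optimal primal and dual solutions $x^*,y^*$ satisfy

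$$|z_*(d)|\le C(d),\qquad \|x^*\|,\ \|y^*\|_*\le C(d)^2,\qquad \operatorname{lip}(d)=O(C(d)^3)\tag{2}$$

by [15, Theorem 1.1], where

$$\operatorname{lip}(d):=\limsup_{d'\to d}\frac{|z_*(d')-z_*(d)|}{\|d'-d\|}.$$

These estimates connect condition numbers to the complexity of algorithms.

Freund and Ordóñez carry most of the conic theory over to (1), but not (2). They point out that $\rho_D(d)$ sees only the recession cone $R$ of $P$, and they expect that such bounds require additional assumptions [5, §7]. No bound can be uniform in $P$, as one sees by enlarging a bounded part of $P$. In their model, however, $P$ is fixed. This leaves the question of what replaces (2) for a given ground-set.

We answer this question with a single function $N(\kappa)$ attached to $P$. For unbounded $P$ containing the origin, it gives the exact worst cases of $|z_*|$, $\|y^*\|_*$, and $\operatorname{lip}$, and two-sided bounds for $\|x^*\|$. The orders of growth in (2) for the first three quantities persist if and only if $\operatorname{dist}(x,R)$ is bounded on $P$. The order for $\|x^*\|$ persists if and only if $\operatorname{dist}(x,R)=O(\|x\|^{1/2})$ as $\|x\|\to\infty$ in $P$.

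The table summarizes the growth of $N$. The constants depend on $P$, and each bound is attained, up to these constants, by some set in its class. We write $\exp^{[\ell]}$ for the $\ell$-fold exponential.

| Ground-set | $N(\kappa)$ |
|---|---|
| Cone | $\kappa$ |
| Polyhedron | $\Theta(\kappa)$ |
| Finitely many convex polynomial inequalities | $O(\kappa^2)$ |
| Projection of a linear matrix inequality of order $p$ | $O(\kappa^{2^{p-1}})$ |
| Representable with $k$ second-order and $\ell$ exponential cones | $\exp^{[\ell]}(O(\kappa^{2^k}))$ |
| General, already in the plane | arbitrarily fast |

For example, three entropy inequalities, together with nonnegativity, define a ground-set in $\mathbb R^4$ over which some instance with two linear constraints has $\|d\|=1$, $C(d)<4$, and $|z_*(d)|>10^{10^8}$.

One motivation for the ground-set model is that different conic reformulations of a problem can have very different condition numbers (Ordóñez and Freund [14]). Under a normalization that excludes artificial rescaling, we identify the best achievable value within a factor of 5. Its worst case is again governed by $N$.

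The closest earlier results are Propositions 5.1 and 5.3 of [5], on which our upper bounds build. The sufficiency of bounded $\operatorname{dist}(x,R)$ is a short step from them, and we do not claim it as new. As reported in [5], Ordóñez [13] analyzes algorithms for (1) under additional assumptions. Freund [4] uses geometric measures in place of condition numbers. Dontchev et al. [3] relate the distance to infeasibility of a convex system to its homogenization. Nguyen [12] computes escape rates of minimizers as the objective approaches one with a finite unattained infimum, for epigraphs with a prescribed expansion at infinity. To our knowledge, the exact worst cases, the resulting necessary conditions, and the optimality of homogenization have not appeared before.

The growth estimates use the facial reduction of Borwein and Wolkowicz [1] and the error bound method of Sturm [19], as extended by Lourenço [10] and Lindstrom et al. [9]. The extremal ground-sets are modeled on Sturm's chain example. For convex polynomials we use a quadratic growth property that appears, with bit-size estimates, in Slot et al. [18, Theorem 1.3].

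We define $N$ in §2 and prove the worst-case formulas in §3. Conic reformulations are treated in §4 and the classes in the table in §5. Section 6 discusses what remains open, and an appendix collects supporting results.

**Notation and general assumptions.** A norm on $\mathbb R^n$ is fixed. Dual norms are written $\|\cdot\|_*$, and $\|d\|:=\max\{\|A\|,\|b\|,\|c\|_*\}$, with the operator norm on $A$. The dual of a cone $K$ is $K^*$. The homogenization of $P$ is the closed convex cone

$$H:=\{(x,t)\mid t>0,\ x\in tP\}\cup(R\times\{0\}).$$

The dual of (1) is

$$\max\{b^ty-u\mid y\in C_Y^*,\ (c-A^ty,u)\in H^*\}.$$

An *optimal multiplier* is the $y$-part of an optimal dual solution.

**Assumption 1.1.** *$P\subseteq\mathbb R^n$ is closed, convex, and unbounded, and $0\in P$.*

For bounded $P$, the optimal values and primal solutions of normalized instances are trivially bounded. The condition $0\in P$ is a choice of origin. Moving the origin to $x^0\in P$ replaces $b$ by $b-Ax^0$ and changes $C(d)$ by a factor of at most $(1+\|x^0\|)^2$.

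For $\kappa>1$, let $\mathcal I_\kappa$ be the class of all instances of (1) over $P$ with

$$\|d\|=1\quad\text{and}\quad C(d)<\kappa.$$

The number $m$ of constraints, the norm on $\mathbb R^m$, and the cone $C_Y$ are arbitrary. By Proposition A.1, these instances have primal and dual optimal solutions and no duality gap. We say that an instance has *linear inequality constraints* if $C_Y=\mathbb R^m_+$ and $\mathbb R^m$ carries the maximum norm.

## 2. The recession profile of a ground-set.

**Definition 2.1.** For $\kappa>1$, let

$$P_\kappa:=\{x\in P\mid \|r\|<\kappa(1+\|x-r\|)\text{ for all }r\in R\}.$$

The *recession profile* of $P$ is $N(\kappa):=\sup\{\|x\|\mid x\in P_\kappa\}$.

Thus $N(\kappa)$ is roughly the largest norm at which $P$ still makes an angle $1/\kappa$ with $R$, and it is never less than $\kappa$. The following variant is convenient for estimates:

$$\nu(x):=\frac{\|x\|}{1+\operatorname{dist}(x,R)},\qquad M(\kappa):=\sup\{\|x\|\mid x\in P,\ \nu(x)\le\kappa\}.$$

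**Proposition 2.1.**

1. *$\kappa\le N(\kappa)<\infty$, and $N(\kappa)=\kappa$ if $P$ is a cone.*
2. *$M(\kappa-1)\le N(\kappa)\le M(\kappa+1)$.*
3. *For $q\ge1$, we have $N(\kappa)=O(\kappa^q)$ if and only if $\operatorname{dist}(x,R)=O(\|x\|^{1-1/q})$ as $\|x\|\to\infty$ in $P$.*
4. *For every positive nondecreasing function $f$, some ground-set in $(\mathbb R^2,\|\cdot\|_\infty)$ has $N(\kappa)\ge f(\kappa)$ for all $\kappa\ge2$.*

*Proof.* We begin with item 2. If $\nu(x)\le\kappa-1$, then every $r\in R$ satisfies

$$\|r\|\le\|x\|+\|x-r\|\le(\kappa-1)(1+\|x-r\|)+\|x-r\|<\kappa(1+\|x-r\|).$$

If $x\in P_\kappa$ and $r$ is a nearest point of $R$, then

$$\|x\|\le\|r\|+\|x-r\|\le(\kappa+1)(1+\operatorname{dist}(x,R)).$$

For item 1, the triangle inequality shows that every $x\in P$ with $\|x\|<\kappa$ lies in $P_\kappa$. Hence $N(\kappa)\ge\kappa$. If $P$ is a cone, taking $r=x$ gives equality. As $\|x\|\to\infty$ in $P$, all cluster points of $x/\|x\|$ lie in $R$ (Rockafellar [17, Theorem 8.2]). Therefore $\nu(x)\to\infty$, and $M$ and $N$ are finite.

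For item 3, the bound $M(\kappa)=O(\kappa^q)$ is equivalent to $\|x\|=O(\nu(x)^q)$ as $\|x\|\to\infty$ in $P$. This rearranges to the stated condition.

For item 4, put $L_j:=f(j+2)$ and $p_j:=(L_j,L_j/j)$ for $j\ge1$. Let $P$ be the closed convex hull of these points and the ray $\mathbb R_+\times\{0\}$. For every $j$, the points of $P$ satisfy $x_1\ge0$ and $0\le x_2\le x_1/j+L_j$. So $R$ is this ray, and $\nu(p_j)\le j$. Taking $j=\lfloor\kappa\rfloor-1$ gives $N(\kappa)\ge L_j\ge f(\kappa)$. $\square$

## 3. Worst-case values, solutions, and sensitivity.

We state the results first and prove them at the end of the section. Suprema involving $x^*$ or $y^*$ range over all optimal solutions or optimal multipliers of the instances concerned.

**Theorem 3.1.** *For every $\kappa>1$,*

$$\sup_{\mathcal I_\kappa}|z_*(d)|=N(\kappa),\qquad \sup_{\mathcal I_\kappa}\|y^*\|_*=\kappa N(\kappa),$$

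$$\sup_{\mathcal I_\kappa}\operatorname{lip}(d)=N(\kappa)+\kappa N(\kappa)+\kappa N(\kappa)^2.$$

*One sequence of instances with linear inequality constraints approaches all three suprema. If $R$ is a ray, two constraints suffice.*

**Theorem 3.2.** *For every $\kappa>1$,*

$$N(\kappa)\le\sup_{\mathcal I_\kappa}\|x^*\|\le\max\{N(2\kappa),\,2\kappa^2\}.$$

*If $\dim R\ge2$, the supremum is also $\Omega(\kappa^2)$ as $\kappa\to\infty$.*

Together with Proposition 2.1, these theorems determine how far (2) extends.

**Corollary 3.1.** *Allow the constants to depend on $P$, and consider all instances with $\|d\|=1$ and $C(d)<\infty$.*

1. *Each of the bounds $|z_*(d)|=O(C(d))$, $\|y^*\|_*=O(C(d)^2)$, and $\operatorname{lip}(d)=O(C(d)^3)$ holds if and only if $\sup_{x\in P}\operatorname{dist}(x,R)<\infty$.*
2. *The bound $\|x^*\|=O(C(d)^2)$ holds if and only if $\operatorname{dist}(x,R)=O(\|x\|^{1/2})$ as $\|x\|\to\infty$ in $P$.*

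The sets in item 1 are known in convex geometry as hyperbolic sets; see Goossens [7].

The extremal instances also give lower bounds on the precision of the data and on iteration counts.

**Corollary 3.2.** *Let $\kappa>2$.*

1. *For every $\delta>1/(\kappa N(\kappa))$, there are two instances in $\mathcal I_\kappa$, with the same cone and norms and at distance less than $\delta$, whose optimal values are at most $-1$ and differ by a factor of $2$.*
2. *Suppose that $P$ contains no line, and fix $x^0\in P$. Some instance in $\mathcal I_\kappa$ with $z_*(d)<0$ has the following property. If $x^0,\dots,x^J\in P$ satisfy $2x^j-x^{j+1}\in P$ for all $j<J$, and $c^tx^J\le z_*(d)/2$, then $J\ge\log_2N(\kappa)-O(1)$. The constant is independent of $\kappa$.*

The step condition in item 2 holds for steps inside the Dikin ellipsoid of any self-concordant barrier for $P$ or for the feasible region. Indeed, that ellipsoid is centered at the iterate and contained in the domain (Nesterov and Nemirovskii [11, Theorem 2.1.1]). Section 5 shows that $N(\kappa)\ge e^{\kappa-1}$ for $P=\{(v,w)\ge0\mid w\log w\le v\}$ with the maximum norm. For this set, the required numbers of data bits and of such steps are therefore at least linear in $\kappa$. In the conic theory, their dependence on $\kappa$ is logarithmic.

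The proofs rest on two lemmas.

**Lemma 3.1.** *Let $d\in\mathcal I_\kappa$ and $\theta>0$. If $\operatorname{dist}(Ax,C_Y)\le\theta$ and $c^tx\le\theta$, then*

$$\|r\|<\kappa(\theta+\|x-r\|)\quad\text{for all }r\in R.$$

*In particular,*

$$G_d:=\{x\in P\mid \operatorname{dist}(Ax,C_Y)\le1,\ c^tx\le1\}\subseteq P_\kappa.\tag{3}$$

*Proof.* By (A.2) and $\|d\|=1$,

$$\rho_D(d)\|r\|\le\max\{\operatorname{dist}(Ar,C_Y),c^tr\}\le\theta+\|x-r\|.$$

Now use $1/\rho_D(d)<\kappa$. $\square$

The next lemma is a converse. The constraints it constructs keep a given point of $P_\kappa$ feasible while cutting off every recession direction by a margin greater than $1/\kappa$.

**Lemma 3.2.** *Let $1<L<N(\kappa)$ and $1/\kappa<\eta<1$. There is an instance in $\mathcal I_\kappa$ with linear inequality constraints such that*

$$z_*(d)=-L,\qquad \|y^*\|_*=\frac L\eta,\qquad \operatorname{lip}(d)\ge L+\frac L\eta+\frac{L^2}\eta.$$

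*If $R$ is a ray, one can take $m=2$.*

*Proof.* Choose $\bar x\in P_\kappa$ with $\|\bar x\|>L$. For each unit vector $r\in R$, Lagrangian duality gives

$$\max\{a^tr\mid\|a\|_*\le1,\ a^t\bar x\le1\}=\min_{\lambda\ge0}\big(\|r-\lambda\bar x\|+\lambda\big),$$

and the minimum is attained. The minimized expression equals $1$ at $\lambda=0$. For $\lambda>0$ it exceeds $1/\kappa$, by Definition 2.1 applied to $r/\lambda$. Hence the maximum exceeds $1/\kappa$.

By compactness of the unit sphere of $R$, there are finitely many vectors $a_1,\dots,a_{m-1}$ with

$$\|a_i\|_*\le1,\qquad a_i^t\bar x\le1,\qquad \min_{r\in R,\ \|r\|=1}\ \max_i a_i^tr>\frac1\kappa.\tag{4}$$

One vector suffices when $R$ is a ray. Choose $h$ with $\|h\|_*=1$ and $h^t\bar x=\|\bar x\|$, and consider

$$\begin{aligned}\min\quad&-h^tx\\ \text{s.t.}\quad&a_i^tx\le1\quad(i=1,\dots,m-1),\\&(\eta/L)\,h^tx\le\eta,\\&x\in P.\end{aligned}\tag{5}$$

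Here $\|d\|=1$. The origin remains feasible under every perturbation of norm at most $\eta$, so $\rho_P(d)\ge\eta$. By (4) and (A.2), $\rho_D(d)>1/\kappa$. Thus $d\in\mathcal I_\kappa$.

The last constraint gives $z_*(d)\ge-L$, and equality holds at $x^*=(L/\|\bar x\|)\bar x$. The first $m-1$ constraints are slack at $x^*$, so their multipliers vanish. Consequently $x^*$ minimizes $(-1+y_m^*\eta/L)h^tx$ over $P$. It lies strictly inside the segment $[0,\bar x]\subseteq P$, on which $h^tx$ is not constant. This forces $y_m^*=L/\eta$.

Finally, replace the objective by $-(1+\tau)h^tx$ and the last constraint by $(\eta/L-\tau)h^tx\le\eta+\tau$. This perturbation has norm $\tau$. For small $\tau>0$, an optimal solution still lies on $[0,\bar x]$, and the optimal value is

$$-(1+\tau)\frac{\eta+\tau}{\eta/L-\tau}.$$

Its derivative at $\tau=0$ is $-(L+L/\eta+L^2/\eta)$. $\square$

*Proof of Theorem 3.1.* Write $N=N(\kappa)$. Letting $L\uparrow N$ and $\eta\downarrow1/\kappa$ in Lemma 3.2 gives the three lower bounds.

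For the upper bounds, let $d\in\mathcal I_\kappa$. Items 3 and 4 of Proposition A.1 give

$$z_*(d)\le\kappa,\qquad \|y^*\|_*\le\kappa\max\{1,-z_*(d)\}.$$

Also $\operatorname{dist}(Ax^*,C_Y)\le\|b\|\le1$. Thus $x^*\in G_d$ when $z_*(d)\le1$. Since $0\in P$, we have $x^*/\kappa\in G_d$ in every case. By (3),

$$\begin{aligned}z_*(d)\le1&\ \Longrightarrow\ \|x^*\|\le N,\quad \|y^*\|_*\le\kappa N,\\ z_*(d)\ge0&\ \Longrightarrow\ \|x^*\|\le\kappa N,\quad \|y^*\|_*\le\kappa.\end{aligned}\tag{6}$$

It follows that $-N\le z_*(d)\le\kappa\le N$ and $\|y^*\|_*\le\kappa N$.

It remains to bound $\operatorname{lip}(d)$. For $d'$ close to $d$ we have $d'/\|d'\|\in\mathcal I_\kappa$. Positive scaling of the data changes neither optimal solutions nor optimal multipliers. Let $(x,y)$ and $(x',y')$ be optimal for $d$ and $d'$, and put $\mathcal L_d(x,y):=c^tx+y^t(b-Ax)$. The saddle point inequalities give

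$$\mathcal L_{d'-d}(x',y)\le z_*(d')-z_*(d)\le\mathcal L_{d'-d}(x,y').\tag{7}$$

For all $\xi$ and $\zeta$,

$$|\mathcal L_{d'-d}(\xi,\zeta)|\le\|d'-d\|\big(\|\xi\|+\|\zeta\|_*+\|\xi\|\|\zeta\|_*\big).$$

In particular, (6) and (7) show that $z_*$ is continuous at $d$.

If $z_*(d)<1$, the first line of (6) applies to both $d$ and $d'/\|d'\|$ once $d'$ is close enough. This gives $\operatorname{lip}(d)\le N+\kappa N+\kappa N^2$. If $z_*(d)\ge1$, the second line applies to both and gives $\operatorname{lip}(d)\le\kappa N+\kappa+\kappa^2N$. This is no larger, because $\kappa\le N$. $\square$

*Proof of Theorem 3.2.* Every optimal solution of (5) has norm at least $L$, which proves the first inequality.

For the second, suppose that $x^*\notin P_{2\kappa}$. Then some $r\in R$ satisfies $\|r\|\ge2\kappa(1+\delta)$, where $\delta:=\|x^*-r\|$. Lemma 3.1 with $\theta=\kappa$ gives $\|r\|<\kappa(\kappa+\delta)$. Hence $\delta<\kappa-2$, and

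$$\|x^*\|\le\|r\|+\delta<\kappa(2\kappa-2)+\kappa-2<2\kappa^2.$$

Now let $\dim R\ge2$. Choose coordinates whose first two basis vectors $e_1,e_2$ lie in $R$, and use the $1$-norm. This changes condition numbers and solution norms by bounded factors. For $0<\varepsilon<1$, minimize $x_1+\varepsilon x_2/2$ over $x\in P$ subject to the linear inequalities

$$\varepsilon x_1+\varepsilon^2x_2\ge1,\qquad x_1,x_2\ge-1,\qquad -1\le x_j\le1\quad(j\ge3).$$

Then $\|d\|=1$. The point $2e_1/\varepsilon$ has slack at least $1$ in every constraint, so $\rho_P(d)\ge\varepsilon/3$.

If $r$ attains the minimum $\tau=\rho_D(d)$ in (A.2), then $r_1,r_2\ge-\tau$, $r_1+\varepsilon r_2/2\le\tau$, and $|r_j|\le\tau$ for $j\ge3$. Therefore $|r_1|\le2\tau$ and $|r_2|\le4\tau/\varepsilon$. Since $\|r\|_1=1$, we get $\tau\ge\varepsilon/(n+4)$, and so $C(d)=O(1/\varepsilon)$.

The feasible point $e_2/\varepsilon^2$ has objective value $1/(2\varepsilon)$. Combining this with the first constraint shows that every optimal solution has $x_2\ge\varepsilon^{-2}$. $\square$

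*Proof of Corollary 3.2.* For item 1, choose $L\ge2$ and $\eta$ in (5) with $\eta/L<\delta$. Double the coefficient vector of the last constraint. The norm of the data and both lower bounds on the distances to infeasibility are unaffected. The optimal value changes from $-L$ to $-L/2$.

For item 2, the cone $H$ is pointed, so some affine function $\psi$ satisfies $\psi(x)\ge\|x\|$ on $P$. From $\psi(2x^j-x^{j+1})\ge0$ we get $\psi(x^{j+1})\le2\psi(x^j)$. Taking $L\ge N(\kappa)/2$ in (5) gives $2^J\psi(x^0)\ge\|x^J\|\ge N(\kappa)/4$. $\square$

## 4. The best conic reformulation.

Let $\|d\|=1$. Suppose that

$$P=\{\pi z\mid z\in K,\ Bz-g\in K'\},$$

where $K$ and $K'$ are closed convex cones in finite-dimensional normed spaces and $\pi$ and $B$ are linear. The associated *conic reformulation* of (1) is

$$\min\{c^t\pi z\mid (A\pi z-b,\ Bz-g)\in C_Y\times K',\ z\in K\}.\tag{8}$$

Its constraint space carries the maximum of the two norms. All of its data $\hat d$, including $B$ and $g$, are subject to perturbation.

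We call (8) *normalized* if $\|\pi\|\le1$ and $\|\hat d\|\ge1$. These conditions say that neither the variables nor the data have been shrunk. The cones, maps, dimensions, and norms are otherwise arbitrary and may depend on $d$.

The *homogenized problem* is

$$\min\{c^tx\mid Ax-b\in C_Y,\ t-1=0,\ (x,t)\in H\},$$

with the norm $\|x\|+|t|$ on the variables. Its data $d^H$ have norm $1$, and it is normalized. With $G_d$ as in (3), put

$$\Gamma(d):=\max\Big\{\frac1{\rho_P(d)},\ \sup_{x\in G_d}\|x\|\Big\}.$$

**Theorem 4.1.** *Suppose that $\|d\|=1$ and $\rho(d)>0$. Every normalized conic reformulation satisfies*

$$C(d)\le\Gamma(d)\le C(\hat d),$$

*and the homogenized problem satisfies $C(d^H)\le5\Gamma(d)$. Moreover,*

$$\sup_{\mathcal I_\kappa}\Gamma(d)=N(\kappa)\quad\text{for every }\kappa>1.$$

Thus no normalized reformulation improves on homogenization by more than a factor of 5. Also, normalized conic form preserves the condition number of all instances over $P$, up to a constant, exactly when $\operatorname{dist}(x,R)$ is bounded on $P$.

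*Proof.* If $r$ attains the minimum in (A.2), then $r/\rho_D(d)\in G_d$. Hence $C(d)\le\Gamma(d)$. Unit vectors of $R$ lie in $G_d$, so $\Gamma(d)\ge1$. The formula for the supremum follows from (3), from $\kappa\le N(\kappa)$, and from the instances (5).

*Lower bound for any reformulation.* A perturbation $(\Delta A,\Delta b)$ that makes (1) infeasible induces the perturbation $(\Delta A\,\pi,\Delta b)$ of (8). The latter is no larger and makes (8) infeasible. So $\rho_P(\hat d)\le\rho_P(d)$, and $C(\hat d)\ge1/\rho_P(d)$.

Next let $x\in G_d$, and write $x=\pi z$ with $z\in K$ and $Bz-g\in K'$. Since $\|z\|\ge\|x\|$, formula (A.2) for (8) gives

$$\rho_D(\hat d)\|x\|\le\max\{\operatorname{dist}(Ax,C_Y),\ \operatorname{dist}(Bz,K'),\ c^tx\}\le\max\{1,\|g\|\}\le\|\hat d\|.$$

Thus $C(\hat d)\ge\|x\|$, which proves $C(\hat d)\ge\Gamma(d)$.

*Dual distance of the homogenized problem.* Put $\eta=\rho_D(d^H)$. By (A.2), some $(x,t)\in H$ satisfies

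$$\|x\|+t=1,\qquad \operatorname{dist}(Ax,C_Y)\le\eta,\qquad t\le\eta,\qquad c^tx\le\eta.$$

For $\eta'>\eta$ we have $(x,\eta')\in H$, because $(0,1)\in H$. Therefore $x/\eta'\in G_d$, and $1\le\eta'(\Gamma(d)+1)$. It follows that $1/\rho_D(d^H)\le2\Gamma(d)$.

*Primal distance of the homogenized problem.* Now put $\eta=\rho_P(d^H)$. By (A.1), there are $y\in C_Y^*$, $\lambda\in\mathbb R$, and $(s,u)\in H^*$ with

$$\|y\|_*+|\lambda|=1,\qquad\|A^ty+s\|_*\le\eta,\qquad|\lambda+u|\le\eta,\qquad b^ty+\lambda\ge-\eta.$$

These inequalities imply $u-b^ty\le2\eta$. Formula (A.1) for the original problem then gives $\|y\|_*\le2\eta/\rho_P(d)$. Since $0\in P$, we have $u\ge0$, and hence $-\eta-\|y\|_*\le\lambda\le\eta$. Consequently

$$1\le2\|y\|_*+\eta\le\eta\Big(\frac4{\rho_P(d)}+1\Big)\le5\eta\,\Gamma(d).\qquad\square$$

## 5. Sharp growth rates for standard ground-sets.

We use the exponential cone in its relative entropy form,

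$$E:=\operatorname{cl}\{(v,w,w')\mid w,w'>0,\ w\log(w/w')\le v\}.$$

A *block* is a cone linearly isomorphic to one of the following, each of which has a *cost*:

- a pointed polyhedral cone, possibly $\{0\}$, with cost $(0,0)$;
- a second-order cone of any dimension at least $3$, with cost $(1,0)$;
- the cone $\mathbb S^p_+$ of positive semidefinite matrices of order $p\ge2$, with cost $(p-1,0)$;
- the cone $E$, with cost $(0,1)$.

Costs add over products and are compared componentwise. A face of a block is again a block. A proper face of a nonpolyhedral block has strictly smaller cost.

**Definition 5.1.** The set $P$ has *type* $(k,\ell)$ if it is a linear image of an affine section of a finite product of blocks of total cost at most $(k,\ell)$.

Linear constraints and auxiliary variables cost nothing. No constraint qualification is assumed, and the auxiliary variables may be unbounded. The iterates $\exp^{[\ell]}$ and $\log^{[\ell]}$ are the identity when $\ell=0$.

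**Theorem 5.1.** *If $P$ is defined by finitely many inequalities $f_i(x)\le0$, with each $f_i$ a convex polynomial on $\mathbb R^n$, then $N(\kappa)=O(\kappa^2)$. The exponent $2$ is attained in the plane.*

By §3, all these ground-sets obey the conic estimate $\|x^*\|=O(C(d)^2)$. Over this class, the sharp exponents for $|z_*|$, $\|y^*\|_*$, and $\operatorname{lip}$ are $2,3,5$, compared with $1,2,3$ for cones.

**Theorem 5.2.** *Let $k,\ell\ge0$ be integers.*

1. *If $P$ has type $(k,\ell)$, there is $\beta>0$ such that $N(\kappa)\le\exp^{[\ell]}(\beta\kappa^{2^k})$ for all large $\kappa$.*
2. *Some ground-set of type $(k,\ell)$ in $(\mathbb R^{k+\ell+1},\|\cdot\|_\infty)$, whose recession cone is a ray, satisfies*
$$N(\kappa)\ge\exp^{[\ell]}\big((\kappa-1)^{2^k}\big)\quad\text{for all }\kappa\ge2.$$
*When $\ell=0$, it can be chosen to be defined by one linear matrix inequality of order $k+1$.*

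The example in the introduction is the case $k=0$, $\ell=3$, $\kappa=4$, combined with Theorem 3.1.

Error bounds for cones hold on bounded sets, so we first remove the unboundedness of the auxiliary variables. For semidefinite representations of polytopes, a related rescaling result is due to Briët et al. [2].

**Lemma 5.1.** *Let $P$ be a nonempty closed convex set of type $(k,\ell)$ that contains no line. There are a product of blocks $K$ of cost at most $(k,\ell)$, a subspace $W$, a linear map $\pi$ on $W$, and $\beta>0$ such that*

$$H=\pi(K\cap W),\qquad \|Z\|\le\beta\|\pi Z\|\quad\text{for all }Z\in K\cap W.$$

*Proof.* Homogenizing a representation of $P$, at the price of one block $\mathbb R_+$, gives a triple $(K,W,\pi)$ with $\operatorname{cl}\pi(K\cap W)=H$. Among all such triples of cost at most $(k,\ell)$, choose one with $\dim K$ minimal. We may take $\operatorname{span}K$ as the ambient space. Then $W$ meets $\operatorname{int}K$, since otherwise $K$ could be replaced by a proper face containing $K\cap W$.

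Suppose that $0\ne Z^0\in K\cap W$ and $\pi Z^0=0$. Let $T:=\operatorname{cl}(K+\mathbb RZ^0)$, the tangent cone of $K$ at $Z^0$. Its interior is $\operatorname{int}K+\mathbb RZ^0$, which meets $W$. Therefore

$$T\cap W=\operatorname{cl}(W\cap\operatorname{int}T)\subseteq\operatorname{cl}\big((K\cap W)+\mathbb RZ^0\big),$$

and so $\operatorname{cl}\pi(T\cap W)=H$.

Let $\Lambda:=T\cap(-T)$, a subspace containing $Z^0$. Because $H$ is pointed, $\pi$ vanishes on $\Lambda\cap W$. It thus induces a linear map on $(W+\Lambda)/\Lambda$. Together with the cone $T/\Lambda$, this gives a representation of the same kind and of smaller dimension.

It remains to check the cost. The cone $T/\Lambda$ is the product of the tangent cones of the blocks, each taken modulo its lineality space. A block in which $Z^0$ has zero component is unchanged. For a nonzero component:

- a polyhedral block remains polyhedral;
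- a second-order block becomes a ray or $\{0\}$;
- a semidefinite block drops in order by the rank of the component;
- an exponential block drops to dimension at most $2$ and hence becomes polyhedral.

The cost has not increased, which contradicts minimality.

Hence $\pi$ vanishes at no nonzero point of $K\cap W$. Compactness gives the norm inequality, and that inequality implies that $\pi(K\cap W)$ is closed. $\square$

*Proof of Theorem 5.2.* For item 1, put

$$\varphi_{k,\ell}(\varepsilon):=\big(\log^{[\ell]}(1/\varepsilon)\big)^{-1/2^k}\tag{9}$$

for small $\varepsilon>0$. We claim that, as $S\to\infty$,

$$\operatorname{dist}(x,R)=O\big(S\varphi_{k,\ell}(1/S)\big)\quad\text{uniformly for }x\in P,\ \|x\|\le S.\tag{10}$$

We may use the Euclidean norm. Orthogonal projection along the lineality space of $P$ preserves closedness, type, and distance to the recession cone, and it does not increase norms. So we may assume that $P$ contains no line.

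By Lemma 5.1, $(x/S,1/S)=\pi Z$ for some $Z\in K\cap W$ with $\|Z\|=O(1)$. Let $W_0$ be the subspace of $W$ on which the last coordinate of $\pi$ vanishes. Then $\operatorname{dist}(Z,W_0)=O(1/S)$. Lemma A.2 gives $Z'\in K\cap W_0$ with $\|Z-Z'\|=O(\varphi_{k,\ell}(1/S))$. Since $\pi Z'\in R\times\{0\}$, this proves (10).

Taking $S=\|x\|$ in (10) yields $1/\nu(x)=O(\varphi_{k,\ell}(1/\|x\|))$. Equivalently, $\log^{[\ell]}\|x\|=O(\nu(x)^{2^k})$ as $\|x\|\to\infty$ in $P$. Item 1 now follows from $N(\kappa)\le M(\kappa+1)$.

For item 2, the case $k=\ell=0$ is given by $P=\mathbb R_+$. Otherwise put $j=k+\ell$ and $w_0:=1$. Let $P$ consist of the nonnegative vectors $(v,w_1,\dots,w_j)$ with

$$(v,w_i,w_{i-1})\in E\quad(1\le i\le\ell),\qquad w_i^2\le v\,w_{i-1}\quad(\ell<i\le j).\tag{11}$$

This set is closed, contains the origin, and has type $(k,\ell)$. Its recession cone is obtained by setting $w_0=0$, which forces $w_1=\dots=w_j=0$. So $R$ is the nonnegative $v$-axis.

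Define $s_j:=\kappa-1\ge1$ and, going backward,

$$s_{i-1}:=s_i^2\quad(i>\ell),\qquad s_{i-1}:=e^{s_i}\quad(i\le\ell).$$

Set $v:=s_0=\exp^{[\ell]}((\kappa-1)^{2^k})$ and $w_i:=v/s_i$. The quadratic constraints in (11) hold with equality. For $i\le\ell$,

$$w_i\log(w_i/w_{i-1})=\frac v{s_i}(s_i-\log s_i)\le v.$$

This point $x\in P$ has $\|x\|_\infty=v$ and $\operatorname{dist}(x,R)\ge w_j=v/(\kappa-1)$. Hence $N(\kappa)\ge M(\kappa-1)\ge v$.

When $\ell=0$ and $k\ge1$, we may instead define $P$ by

$$\begin{pmatrix}kv&w^t\\ w&\operatorname{Diag}(w_0,\dots,w_{k-1})\end{pmatrix}\succeq0,\qquad w=(w_1,\dots,w_k).$$

This set contains the origin and has the same recession cone. It also contains the point just constructed, because $\sum_iw_i^2/w_{i-1}=kv$. $\square$

*Proof of Theorem 5.1.* Use the Euclidean norm. Fix $i$ and put

$$g(x):=f_i(x)-f_i(0)-\nabla f_i(0)^tx\ge0.$$

The zero set $V_i$ of $g$ is convex and contains $0$. A polynomial that vanishes on a segment vanishes on the whole line, so $V_i$ is a subspace. By convexity, $g$ is invariant under translation by $V_i$ [17, Corollary 8.6.1]. By compactness, there is $\mu>0$ with $g(v)\ge\mu$ for all unit vectors $v\perp V_i$.

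For such $v$ and $t\ge1$, the polynomial $s\mapsto g(stv)$ has no constant or linear term. On $[0,1]$ it lies between $0$ and $g(tv)$. Norms on polynomials of bounded degree are equivalent, so the absolute values of its coefficients sum to at most $\beta g(tv)$, where $\beta$ depends only on the degree. Evaluating at $s=1/t$ gives $\mu\le\beta g(tv)/t^2$. Therefore

$$\operatorname{dist}(x,V_i)^2\le\max\{1,\beta g(x)/\mu\}.$$

On $P$ we have $g(x)=O(1+\|x\|)$ and $\nabla f_i(0)^tx\le-f_i(0)$. The polyhedral cone

$$R_0:=\{r\mid r\in V_i,\ \nabla f_i(0)^tr\le0\text{ for all }i\}$$

is contained in $R$. By Hoffman's bound [8], the distance to $R_0$ is at most a constant times the largest violation of its constraints. Hence $\operatorname{dist}(x,R)=O(\|x\|^{1/2})$ as $\|x\|\to\infty$ in $P$, and Proposition 2.1 gives $N(\kappa)=O(\kappa^2)$.

The set (11) with $(k,\ell)=(1,0)$ attains this exponent. $\square$

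## 6. Concluding remarks.

The dual distance to infeasibility ignores the rate at which a ground-set approaches its recession cone. Theorem 3.1 shows that this rate, recorded by $N$, is exactly the information missing from worst-case bounds on values, multipliers, and sensitivity. Theorem 4.1 shows that any normalized conic reformulation puts this information back into the condition number.

Three questions remain. First, Theorem 3.2 gives two-sided estimates for primal solutions, and we do not have an exact formula for that supremum. Second, our suprema allow $m$ and $C_Y$ to vary, so smaller bounds may hold when these are prescribed. Third, the constants in §5 depend on $P$, and we have not bounded them in terms of the bit size of its description.

## Appendix.

We first record the facts used from Freund and Ordóñez [5].

**Proposition A.1.** *Let $P$ satisfy Assumption 1.1.*

1. *For every $d$,*
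$$\rho_P(d)=\min\big\{\max\{\|A^ty+s\|_*,\ u-b^ty\}\ \big|\ y\in C_Y^*,\ \|y\|_*=1,\ (s,u)\in H^*\big\},\tag{A.1}$$
$$\rho_D(d)=\min\big\{\max\{\operatorname{dist}(Ar,C_Y),\ c^tr\}\ \big|\ r\in R,\ \|r\|=1\big\},\tag{A.2}$$
*where an empty minimum is $\infty$.*
2. *If $\rho(d)>0$, the primal and dual optimal values are equal and attained.*
3. *If $\rho_P(d)>0$, some feasible $x$ has $\|x\|\le\|b\|/\rho_P(d)$.*
4. *If $\rho_P(d)>0$, every dual feasible $(y,u)$ has $\|y\|_*\le\max\{\|c\|_*,u-b^ty\}/\rho_P(d)$.*

When the problem concerned is feasible, item 1 restates Theorems 4.1 and 4.2 of [5]. The absolute value around $u-b^ty$ used there can be dropped, because $u$ may be increased within $H^*$. When the problem is infeasible, both sides vanish by Lemmas 2.1 and 2.2 of [5]. If $P$ is a cone, then $H^*=P^*\times\mathbb R_+$, and one can take $u=0$ in (A.1). Items 2–4 follow from Corollary 3.1, Proposition 5.2 with $x^0=0$, and Proposition 5.3 of [5].

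The next two lemmas are versions of the error bounds in [9, 10, 19]. We include proofs for the mixed products needed here. Norms are Euclidean, and all estimates are uniform in $Z$ as $\varepsilon\downarrow0$.

**Lemma A.1.** *Fix a block $K$ and $Y\in K^*$, and let $F=K\cap Y^\perp$. If $Z\in K$, $\|Z\|=O(1)$, and $\langle Y,Z\rangle=O(\varepsilon)$, then*

$$\operatorname{dist}(Z,F)=\begin{cases}O(\varepsilon)&\text{for a polyhedral block},\\ O(\sqrt\varepsilon)&\text{for a second-order or semidefinite block},\\ O(1/\log(1/\varepsilon))&\text{for an exponential block}.\end{cases}$$

*Proof.* We may assume that $Y$ does not vanish on $K$. The polyhedral case is Hoffman's bound.

For $\mathbb S^p_+$, the diagonal submatrix of $Z$ on the range of $Y$ is $O(\varepsilon)$. The $2\times2$ minors show that the off-diagonal submatrix is $O(\sqrt\varepsilon)$. Setting both to zero leaves an element of $F$.

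For a second-order cone, $\|Z\|=O(\varepsilon)$ if $Y$ is interior to $K^*$. Otherwise choose coordinates in which $K=\{(a,a',w)\mid a,a'\ge0,\ \|w\|^2\le aa'\}$ and $\langle Y,Z\rangle=a$. Then $a=O(\varepsilon)$ and $\|w\|=O(\sqrt\varepsilon)$.

For $E$, put $g(s):=(s,1,e^{-s})$ and $\hat g(s):=g(s)/\|g(s)\|$. This curve extends continuously to $[-\infty,\infty]$, with $\hat g(+\infty)=(1,0,0)$ and $\hat g(-\infty)=(0,0,1)$. Moreover, $\|\hat g(s)-\hat g(\pm\infty)\|=O(1/|s|)$ as $s\to\pm\infty$.

First let $Z=\hat g(s)$. By compactness it suffices to work near a zero $s_0$ of $\langle Y,\hat g(\cdot)\rangle$, where $\hat g(s_0)\in F$. The function $\langle Y,g(s)\rangle$ is a nonnegative, nontrivial linear combination of $s$, $1$, and $e^{-s}$. If $s_0$ is finite, the zero has some finite order $j$, so $|s-s_0|=O(\varepsilon^{1/j})$. If $s_0$ is infinite, then $\langle Y,\hat g(s)\rangle\ge\beta e^{-2|s|}$ for some $\beta>0$ and all large $|s|$. Hence $|s|\ge\frac12\log(1/\varepsilon)-O(1)$. Both cases give the required estimate.

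A general $Z\in E$ has the form $\lambda_1\hat g(s_1)+\lambda_2\hat g(+\infty)$ with $\lambda_1,\lambda_2\ge0$. These coefficients are $O(\|Z\|)$, because $E$ is pointed. For each term, either its coefficient is at most $\sqrt\varepsilon$, or $Y$ takes a value $O(\sqrt\varepsilon)$ on its unit vector. In both cases the term lies within $O(1/\log(1/\varepsilon))$ of $F$. Since $F$ is a convex cone, so does the sum. $\square$

**Lemma A.2.** *Fix a product of blocks $K$ of cost at most $(k,\ell)$ and a subspace $W_0$. If $Z\in K$, $\|Z\|=O(1)$, and $\operatorname{dist}(Z,W_0)=O(\varepsilon)$, then*

$$\operatorname{dist}(Z,K\cap W_0)=O(\varphi_{k,\ell}(\varepsilon)),$$

*with $\varphi_{k,\ell}$ as in (9).*

*Proof.* We use induction on $\dim K$. Suppose first that $W_0$ contains a point $Z^\circ\in\operatorname{relint}K$, as it does when $K=\{0\}$. By Hoffman's bound, $Z$ is within $O(\varepsilon)$ of some $Z'\in W_0\cap\operatorname{span}K$. For a large enough constant $\beta$, the point $Z'+\beta\varepsilon Z^\circ$ lies in $K\cap W_0$. The distance is therefore $O(\varepsilon)$, which suffices.

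Otherwise, separation [17, Theorem 11.2] gives a functional $Y$ that vanishes on $W_0$ and is positive on $\operatorname{relint}K$. The proper face $F=K\cap Y^\perp$ is a product of faces of the blocks, and $F\cap W_0=K\cap W_0$. The contribution of each block to $\langle Y,Z\rangle$ is nonnegative, and hence $O(\varepsilon)$. Lemma A.1 gives $Z'\in F$ with $\|Z-Z'\|=O(\varepsilon')$, where $\varepsilon'$ and a bound $(k',\ell')$ on the cost of $F$ are as follows.

- If some exponential block is replaced by a proper face, then $\varepsilon'=1/\log(1/\varepsilon)$ and $(k',\ell')=(k,\ell-1)$.
- If none is, but some second-order or semidefinite block is, then $\varepsilon'=\sqrt\varepsilon$ and $(k',\ell')=(k-1,\ell)$.
- Otherwise, $\varepsilon'=\varepsilon$ and $(k',\ell')=(k,\ell)$.

We have $\|Z'\|=O(1)$ and $\operatorname{dist}(Z',W_0)=O(\varepsilon')$. The induction hypothesis for $F$ gives

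$$\operatorname{dist}(Z,K\cap W_0)=O\big(\varepsilon'+\varphi_{k',\ell'}(\varepsilon')\big)=O\big(\varphi_{k',\ell'}(\varepsilon')\big).$$

In the first and third cases, and in the second when $\ell=0$, we have $\varphi_{k',\ell'}(\varepsilon')=\varphi_{k,\ell}(\varepsilon)$. In the second case with $\ell\ge1$, the inequality $\log^{[\ell]}(\varepsilon^{-1/2})\ge\frac12\log^{[\ell]}(1/\varepsilon)$ for small $\varepsilon$ gives $\varphi_{k',\ell'}(\varepsilon')=O(\varphi_{k,\ell}(\varepsilon))$. $\square$
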